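# Stagnation and collapse results for the differential evolution method

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the basic differential evolution (DE) algorithm with a finite population, in exact arithmetic. For a scale factor $F\in(0,1)$, we show that a large population excludes stagnation on all strictly convex functions of $d$ variables if and only if $d\le 3$. For each $d\ge4$ we give one explicit strictly convex function on which DE stagnates with positive probability for all values of its parameters. Next, we prove that DE can fail with probability one, by collapsing in finite time onto a point which is not the minimizer. For $F\in(0,1)$ and populations above an explicit size, this happens on every strictly quasi-convex function if $d\le3$, and on every strongly convex function with Lipschitz gradient in any dimension. Finally, we answer a question of Locatelli and Vasile. With crossover and at least five members, a population which converges to a non-stationary point of a $C^1$ function almost surely falls into a coordinate hyperplane. With four members and suitable $F$ this is false, already for $f(x)=x^2$.

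**Keywords** Differential evolution · Stagnation · Premature convergence · Neighborly polytopes

## 1 Introduction

Differential evolution (DE) was introduced by Storn and Price [12] and has become a standard heuristic for the problem

$$\min_{\mathbf x\in D} f(\mathbf x),$$

where $D\subset\mathbb R^d$ is a box with nonempty interior. Its theory, surveyed in [11], is much less developed than its practice. Algorithm 1 is the basic version analyzed by Locatelli and Vasile [9], except that we also allow $C_R=1$.

```
Choose F > 0, C_R ∈ (0,1] and the population size n ≥ 4;
Draw P_0 = (x_{1,0}, ..., x_{n,0}) independently and uniformly from D;
for k = 0, 1, 2, ... do
    for i = 1, ..., n, independently, do
        Draw uniformly a triple (a,b,c) of distinct indices, all ≠ i;
        Draw a mask S ⊆ {1,...,d}, containing each j independently
            with probability C_R;
        Form the mutant v = x_{a,k} + F(x_{b,k} − x_{c,k});
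        Form the candidate u, equal to v on S and to x_{i,k} off S;
        Set x_{i,k+1} = u if f(u) < f(x_{i,k}), else x_{i,k+1} = x_{i,k};
    end
end
```
**Algorithm 1:** Basic DE

Throughout, $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is Borel measurable and finite on $D$. Setting $f=+\infty$ outside $D$ amounts to rejecting infeasible candidates. All proofs also apply if one random coordinate is forced into the mask. A population is *collapsed* if all its members coincide. It is *stagnant* if it is not collapsed and no candidate can be accepted.

It was shown in [9] that DE can fail even on strictly convex functions: four points in the plane can stagnate, and a population can fall into a coordinate hyperplane. That work leaves three questions, which we take up here.

*Does a larger population remove stagnation on convex functions?* For $F\in(0,1)$ it does if and only if $d\le3$. In the plane, six members suffice. For $d\ge4$, a single function defeats every choice of $n$, $F$ and $C_R$.

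*Is failure an exceptional event?* For wide classes of functions it has probability one. For instance, let $F\in(0,1)$ and $n\ge8$. Then on every strictly convex function of two variables, DE almost surely stops at a point which is not the minimizer.

*Can the population contract forever toward a wrong point without falling into a coordinate hyperplane?* No example was found in [9]. We give one with $n=4$. We also show that, for $n\ge5$ and $C_R<1$, this almost surely does not happen at a non-stationary point of a $C^1$ function.

These statements concern exact convergence over an infinite horizon. The stagnant populations that we construct have very small probability, and our bound on the collapse time is of order $\exp(O(n\log n))$ for fixed $d$ and $C_R$. Thus DE may reach a high accuracy before it stops, and its good practical record is not in question.

Section 2 deals with stagnation, Sect. 3 with failure with probability one, and Sect. 4 with the third question.

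## 2 Stagnation results for DE

Stagnation was described by Lampinen and Zelinka [8]. It is possible because a population has only finitely many candidates, and a general function can be large at all of them. Convexity limits this freedom.

We call $f$ *strictly quasi-convex* if

$$f(\lambda\mathbf x+(1-\lambda)\mathbf y)<\max\{f(\mathbf x),f(\mathbf y)\}$$

for all $\lambda\in(0,1)$ and all distinct $\mathbf x,\mathbf y$ with finite values. By the *relaxed rule* we mean the variant of Algorithm 1 in which $(a,b,c)$ is uniform subject only to $b\ne c$. The following result, from [13], is quoted for comparison (see also [9, Theorem 2.1]).

**Theorem 2.1** *Under the relaxed rule, if $F\in(0,1)$ and $f$ is strictly quasi-convex over $D$, the population almost surely converges to a single point.*

The reason is that the choice $a=c$ yields a convex combination of two members. With distinct indices the conclusion fails for $d=2$, $n=4$ and $F=0.9$ [9, Example 2.1]. One may expect a large population to restore it, since some $\mathbf x_a$ and $\mathbf x_c$ must then be close. From dimension four on, this expectation is wrong.

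Let $d\ge4$. Since DE commutes with translations and rescalings of the coordinates, we may take $D=[-1,1]^d$. For $\mathbf x=(x_1,\dots,x_d)$ consider the linear forms

$$\ell_1=x_d,\qquad \ell_2=x_1-x_2,\qquad \ell_3=\sum_{j<d}(x_j-x_d),\qquad \ell_4=x_2-x_3,$$

and set

$$H(\mathbf x)=\begin{pmatrix}1&\ell_1&\ell_2\\ \ell_1&\ell_2&\ell_3\\ \ell_2&\ell_3&\ell_4\end{pmatrix},\qquad f(\mathbf x)=\|\mathbf x\|^6-\lambda_{\min}(H(\mathbf x)),\tag{1}$$

where $\lambda_{\min}$ denotes the least eigenvalue.

**Theorem 2.2** *Let $d\ge4$. The function (1) is strictly convex, and $f^*=\min_D f<0$. For all $n\ge4$ and $0<F_-\le F_+<\infty$ there is a nonempty open set of populations in $D^n$ such that:*

- *the members are distinct and have values above $f^*/2$;*
- *for every $F\in[F_-,F_+]$ and every nonempty mask, every candidate is strictly worse than every member.*

*In particular, for all $n$, $F$ and $C_R$, the population $P_0$ is stagnant with positive probability, with an error in $f$ of at least $|f^*|/2$.*

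*Proof* The map $H$ is affine and $\lambda_{\min}$ is concave, while $\|\mathbf x\|^6$ is strictly convex. Hence $f$ is strictly convex.

At $\mathbf 1=(1,\dots,1)$ we have $\ell_1=1$ and $\ell_2=\ell_3=\ell_4=0$. Since $d\ge4$, the form $\ell_3$ involves $x_d$, while $\ell_2$ and $\ell_4$ do not. The four forms are therefore linearly independent. Choose $\mathbf w_1=\mathbf 1$ and $\mathbf w_2,\mathbf w_3,\mathbf w_4$ such that $\ell_p(\mathbf w_q)$ is $1$ if $p=q$ and $0$ otherwise.

For $\mathbf z=\mathbf w_2+2\mathbf w_4$ the matrix $H(\mathbf z)$ is positive definite. As $\lambda_{\min}(H(\mathbf 0))=0$, concavity gives

$$f(t\mathbf z)\le t^6\|\mathbf z\|^6-t\lambda_{\min}(H(\mathbf z))<0$$

for small $t>0$. Thus $f^*<0$.

Let $\boldsymbol\gamma(t)=\sum_{q=1}^4t^q\mathbf w_q$ and $\boldsymbol\omega(t)=(1,t,t^2)^T$. Then

$$H(\boldsymbol\gamma(t))=\boldsymbol\omega(t)\boldsymbol\omega(t)^T.\tag{2}$$

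Put $s_i=R^i$, where $R>3\max\{1,F_+\}/\min\{1,F_-\}$. For distinct $i,a,b,c$ and $F\in[F_-,F_+]$, the number

$$\delta=s_a-s_i+F(s_b-s_c)$$

is bounded away from zero, because the term with the largest index dominates the other three.

Consider the population $\mathbf x_i=\boldsymbol\gamma(t_i)$, where $t_i=\varepsilon s_i$ and $\varepsilon>0$ is small. All constants below are independent of $\varepsilon$ and of $F\in[F_-,F_+]$. By (2),

$$0\le f(\mathbf x_i)=\|\mathbf x_i\|^6=O(\varepsilon^6).\tag{3}$$

Assume first that the mask is full, so that the candidate is the mutant $\mathbf v$. Since $H$ is affine,

$$H(\mathbf v)=H(\mathbf x_a)+FH(\mathbf x_b)-FH(\mathbf x_c).$$

The vector $\mathbf p=(t_at_b,\,-t_a-t_b,\,1)^T$ satisfies $\mathbf p^T\boldsymbol\omega(t)=(t-t_a)(t-t_b)$. Hence, by (2),

$$\mathbf p^TH(\mathbf v)\mathbf p=-F\varepsilon^4(s_c-s_a)^2(s_c-s_b)^2 .$$

As $\|\mathbf p\|\to1$, there is $c_1>0$ such that, for small $\varepsilon$,

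$$f(\mathbf v)\ge c_1\varepsilon^4.\tag{4}$$

Assume now that the mask $S$ is neither empty nor full, and let $\mathbf e\in\{0,1\}^d$ be its indicator vector. The candidate for member $i$ is

$$\mathbf u=\varepsilon s_i\mathbf 1+\varepsilon\delta\,\mathbf e+O(\varepsilon^2).$$

The lower right $2\times2$ block of $H(\mathbf u)$ is therefore $\varepsilon\delta B+O(\varepsilon^2)$, where

$$B=\begin{pmatrix}\ell_2(\mathbf e)&\ell_3(\mathbf e)\\ \ell_3(\mathbf e)&\ell_4(\mathbf e)\end{pmatrix}.$$

We have $\ell_2(\mathbf e)\ell_4(\mathbf e)=(e_1-e_2)(e_2-e_3)\le0$, whether $e_2=0$ or $e_2=1$. Moreover, $\ell_3(\mathbf e)$ equals $|S|$ if $d\notin S$ and $|S|-d$ if $d\in S$, so it is not zero. Thus $\det B<0$, and $B$ has eigenvalues of both signs. The least eigenvalue of $H(\mathbf u)$ is at most that of the block. Hence there is $c_2>0$ such that, for small $\varepsilon$,

$$f(\mathbf u)\ge c_2\varepsilon.\tag{5}$$

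Fix $\varepsilon$ so small that the bounds (4) and (5) exceed all the values (3), and that all members and candidates are interior to $D$. By continuity, and by compactness of $[F_-,F_+]$, all the required strict inequalities persist in a neighborhood of this population. ∎

*Remark 2.1* The proof of (4) is the classical argument showing that any two points of the moment curve in $\mathbb R^4$ span an edge of its convex hull, i.e., that cyclic polytopes are neighborly [4]. The forms $\ell_p$ place this curve in a position where crossover does not help.

*Remark 2.2* The theorem allows $F$ to vary arbitrarily in $[F_-,F_+]$, and the masks to be arbitrary. It therefore covers random scale factors in such an interval, exponential crossover, and the self-adaptive scheme of [1].

*Remark 2.3* If the function may depend on $n$ and $F_\pm$, it can be taken $C^\infty$ and strongly convex. Indeed, mollifying (1) and adding a small multiple of $\|\mathbf x\|^2$ changes it arbitrarily little on $D$.

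We now turn to $d\le3$. Fix $F\in(0,1)$ and set

$$m_1=3,\qquad m_2=5,\qquad m_3=33+28\left\lfloor\frac{\log4}{\log(1/F)}\right\rfloor .\tag{6}$$

We have not tried to optimize $m_3$.

**Lemma 2.1** *Let $F\in(0,1)$, $d\le3$ and $m\ge m_d$. Let $\mathbf y_1,\dots,\mathbf y_m\in\mathbb R^d$ be not all equal, with convex hull $K$. Then there are distinct $a,b,c$ such that $\mathbf v=\mathbf y_a+F(\mathbf y_b-\mathbf y_c)$ lies strictly between two distinct points of $K$. Consequently,*

$$f(\mathbf v)<\max_i f(\mathbf y_i)\tag{7}$$

*for every strictly quasi-convex $f$ which is finite at these points.*

*Proof* Inequality (7) follows from the first claim, because $f\le\max_if(\mathbf y_i)$ on $K$.

If $\mathbf y_a=\mathbf y_c$ for some $a\ne c$, any $\mathbf y_b\ne\mathbf y_a$ will do. So assume that the points are distinct. It is then enough to find distinct $a,b,c$ such that

$$\mathbf y_a+G(\mathbf y_b-\mathbf y_c)\in K\quad\text{for some }G>F.\tag{8}$$

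If $\mathbf y_c$ lies between $\mathbf y_a$ and $\mathbf y_b$, then (8) holds with $G=1$. This settles $d=1$.

Let $d=2$. We may assume that no three points are collinear. By Klein's observation (see [3]), among five such points there are four in convex position. The intersection of their diagonals gives

$$\alpha_a\mathbf y_a+\alpha_b\mathbf y_b=\alpha_c\mathbf y_c+\alpha_e\mathbf y_e,$$

where the coefficients are positive and sum to one on each side. Name the points so that $\alpha_c$ is the largest coefficient. Then

$$\mathbf y_a+\mathbf y_b-\mathbf y_c=\Big(1-\frac{\alpha_a}{\alpha_c}\Big)\mathbf y_a+\Big(1-\frac{\alpha_b}{\alpha_c}\Big)\mathbf y_b+\frac{\alpha_e}{\alpha_c}\mathbf y_e\in K .$$

Let $d=3$. By the planar case, we may assume that the points are not coplanar. Choose four of them, $\mathbf z_0,\dots,\mathbf z_3$, spanning a tetrahedron of maximal volume. Let $\lambda_0(\mathbf y),\dots,\lambda_3(\mathbf y)$ be the corresponding barycentric coordinates. Replacing $\mathbf z_h$ by $\mathbf y$ multiplies the volume by $|\lambda_h(\mathbf y)|$. Thus $|\lambda_h(\mathbf y)|\le1$ for each of the remaining $m-4$ points $\mathbf y$.

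Suppose that one of these points has two nonpositive coordinates, say $\lambda_2$ and $\lambda_3$. Then $\mathbf z_0+\mathbf z_1-\mathbf y$ has the nonnegative coordinates $1-\lambda_0$, $1-\lambda_1$, $-\lambda_2$, $-\lambda_3$, and (8) holds with $G=1$.

Otherwise, each remaining point has at most one negative coordinate. We give it a label consisting of:

- an index $p$ for which $\lambda_p$ is largest, so that $1/4\le\lambda_p\le1$;
- the integer $q\geq 0$ such that $F^{q+1}<\lambda_p\le F^q$;
- for each $h\ne p$, the interval among $[0,1]$, $[-1,0)$, $[-2,-1)$ which contains $\xi_h=\lambda_h/\lambda_p$.

The last item is well defined: if $\lambda_h=-\nu<0$, then $3\lambda_p\ge1+\nu\ge2\nu$, so $\xi_h\ge-3/2$.

The three items take at most $4$, $1+\lfloor\log4/\log(1/F)\rfloor$ and $7$ values, respectively. Hence there are at most $m_3-5$ labels, and two points $\mathbf y,\mathbf y'$ have the same one. Say $p=0$.

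Among the *three* numbers $\xi_h(\mathbf y')-\xi_h(\mathbf y)$, $h=1,2,3$, there cannot be both two positive and two negative ones. This is the step which fails in dimension four. After exchanging $\mathbf y$ with $\mathbf y'$ and renumbering if necessary, the numbers with $h=2,3$ are nonnegative.

Let $G=\lambda_0(\mathbf y')/\lambda_0(\mathbf y)$. Since the two points share $q$, we have $G>F$. The barycentric coordinates of $\mathbf y'+G(\mathbf z_1-\mathbf y)$, divided by $\lambda_0(\mathbf y')$, are

$$0,\qquad \xi_1(\mathbf y')-\xi_1(\mathbf y)+\frac1{\lambda_0(\mathbf y)},\qquad \xi_2(\mathbf y')-\xi_2(\mathbf y),\qquad \xi_3(\mathbf y')-\xi_3(\mathbf y).$$

All of them are nonnegative, because $|\xi_1(\mathbf y')-\xi_1(\mathbf y)|\le1\le1/\lambda_0(\mathbf y)$. Thus (8) holds. ∎

**Theorem 2.3** *Let $F\in(0,1)$, $d\le3$ and $n\ge m_d+1$. If $f$ is strictly quasi-convex, no population with finite values is stagnant.*

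*Proof* Let the population be not collapsed, and let $\mathbf x$ be a worst member. We use the full mask. If the other members are not all equal, $\mathbf x$ accepts the mutant given by Lemma 2.1. Otherwise they all equal some $\mathbf y\ne\mathbf x$. If $f(\mathbf y)<f(\mathbf x)$, then $\mathbf x$ accepts the mutant $\mathbf y$. If $f(\mathbf y)=f(\mathbf x)$, then a copy of $\mathbf y$ accepts the mutant $\mathbf y+F(\mathbf x-\mathbf y)$. ∎

## 3 Non convergence with probability one

It is known that DE can be trapped near a local minimizer of a multimodal function [6, 7]. On the positive side, [5] argues for convergence in a model which follows the probability density of the population, and [10] gives hitting time bounds for an adaptive variant, conditional on favorable configurations.

The closest result to ours is [9, Example 2.2]. It shows that on $x^2+y^2$ the population falls into a line with positive probability. We borrow its key device: several members use the same mutant, and their zero difference then permits exact copying. We will show that, under suitable conditions, such an opportunity is present at *every* iteration.

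A *move* is a triple together with a mask. Let $\pi$ be the least positive probability of a mask, and let

$$\rho=(\pi/n^3)^n .$$

If we prescribe a possible move for each member, the next iteration follows the prescription with probability at least $\rho$. The full mask is always possible, and so are the masks $\{j\}$ if $C_R<1$.

Let $\mathcal F_k$ denote the history up to $P_k$. By Lévy's zero-one law [2], $\Pr(E\mid\mathcal F_k)\to 1_E$ almost surely, for every event $E$ determined by the run. Hence, for each $\beta>0$, almost surely

$$\Pr(E\mid\mathcal F_k)\ge\beta\ \text{ for infinitely many }k\quad\Longrightarrow\quad E\text{ occurs}.\tag{9}$$

We need two lemmas. Both also hold under the relaxed rule.

**Lemma 3.1** *If $Z\subset\mathbb R^d$ has Lebesgue measure zero, then almost surely no member ever belongs to $Z$.*

*Proof* Fix a finite sequence of moves and of acceptance decisions. Along this sequence, the $j$-th coordinate of a member is a fixed linear combination of the initial $j$-th coordinates, with weights summing to one. These $d$ combinations are independent and have densities. The point that they define thus lies in $Z$ with probability zero. There are only countably many such sequences. ∎

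**Lemma 3.2** *Let $n\ge6$, and assume that three members coincide. Then one can prescribe three iterations with full masks, after which all members have the same value and no mutant has a lower one. If $f$ is strictly quasi-convex and $F\in(0,1)$, the resulting population is collapsed.*

*Proof* Let $T$ be a set of three indices whose members coincide. If $i\ne s$ and $\{i,s\}\not\subset T$, then member $i$ can *copy* member $s$, i.e., obtain $\mathbf x_s$ as its mutant. It suffices to take $a=s$ and $b,c\in T\setminus\{i,s\}$.

We first perform a *leveling step*, which only requires $n\ge5$. Fix a best member $s$. Each strictly worse member copies $s$, and accepts the copy. Each of the other members $i$ copies a member outside $T\cup\{i\}$, and rejects the copy. Afterwards all values are equal, and the members in $T$ still coincide, say at $\mathbf y$.

If no mutant now has a lower value, further moves with full masks change nothing. Otherwise, let a triple $(a,b,c)$ give a better mutant $\mathbf v$. The $n-3\ge3$ members outside this triple take $\mathbf v$, while $a,b,c$ make rejected copies. The only best position is now $\mathbf v$, so a second leveling step collapses the population.

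Finally, let $f$ be strictly quasi-convex and $F\in(0,1)$. If some $\mathbf x_b\neq\mathbf y$ remains after the first step, then $\mathbf y+F(\mathbf x_b-\mathbf y)$ is a better mutant. So the population ends up collapsed in either case. ∎

**Theorem 3.1** *Let $F\in(0,1)$, let $f$ be strictly quasi-convex, and assume one of the following.*

*(a) $d\le3$ and $n\ge m_d+3$, with $m_d$ as in (6).*

*(b) $C_R<1$, $n\ge6$, and $f(\mathbf x)=\sum_jf_j(x_j)$ with each $f_j$ strictly convex.*

*(c) $f$ is differentiable on $\mathbb R^d$ and, for some Euclidean norm $|\cdot|$ and some $0<\mu\le L$,*

$$\tfrac\mu2|\mathbf y-\mathbf x|^2\le f(\mathbf y)-f(\mathbf x)-\nabla f(\mathbf x)^T(\mathbf y-\mathbf x)\le\tfrac L2|\mathbf y-\mathbf x|^2\quad\forall\,\mathbf x,\mathbf y,\tag{10}$$

*and $n>3+\big(1+4\sqrt{L/(\mu F(1-F))}\big)^d$.*

*(d) $n\ge6$ and the relaxed rule is used.*

*Let $\tau$ be the first iteration at which the population is collapsed. Then, from every initial population in $D$,*

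$$\Pr(\tau>4dk)\le(1-\rho^{4d})^k,\qquad k=0,1,\dots\tag{11}$$

*From the uniform initial population, DE almost surely collapses onto a point which is not a minimizer of $f$ over $D$.*

*Proof* In cases (a), (c) and (d) we claim that any $m=n-3$ points $\mathbf y_i$ with finite values, not all equal, have a mutant satisfying (7). In case (a) this is Lemma 2.1. In case (d) take $a=c$ and $\mathbf y_b\ne\mathbf y_a$.

In case (c) we estimate a perturbed convex combination (compare [10, Lemma 9]). Let $\Delta$ be the diameter of the points, let $M=\max_if(\mathbf y_i)$, and put

$$\eta=\tfrac12\sqrt{\mu F(1-F)/L}.$$

If all pairwise distances were at least $\eta\Delta$, comparing the volumes of balls would give $m\le(1+2/\eta)^d$, contrary to the assumption on $n$. So for some $a\ne c$ we can write $\mathbf y_a=\mathbf z+\mathbf h$ and $\mathbf y_c=\mathbf z-\mathbf h$, with $|\mathbf h|<\eta\Delta/2$. Some point satisfies $|\mathbf y_b-\mathbf z|\ge\Delta/2$, and necessarily $b\neq a,c$. For $\mathbf w=(1-F)\mathbf z+F\mathbf y_b$, strong convexity gives

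$$f(\mathbf w)\le M-\tfrac\mu8F(1-F)\Delta^2=M-\tfrac L2\eta^2\Delta^2 .$$

The triples $(a,b,c)$ and $(c,b,a)$ give the mutants $\mathbf w\pm(1+F)\mathbf h$. By (10), the mean of their values is at most $f(\mathbf w)+2L|\mathbf h|^2<M$. The claim follows.

Now take any population. If its $n-3$ best members coincide, Lemma 3.2 applies at once. Otherwise, by the claim, they have a mutant which is strictly better than each of the three worst members. Let these three take it, all members using full masks. Then Lemma 3.2 applies. In both cases, four prescribed iterations collapse the population.

In case (b), let all members use the mask $\{j\}$. Their $j$-th coordinates then follow one-dimensional DE for $f_j$. By case (a), four prescribed iterations make these coordinates equal, and they stay equal forever. Treating the coordinates in turn takes $4d$ iterations.

In all cases, collapse within $4d$ iterations has probability at least $\rho^{4d}$ from every state. This proves (11). A strictly quasi-convex function has at most one minimizer over $D$, so the last statement follows from Lemma 3.1. ∎

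For $d=3$ and $F=1/2$, condition (a) reads $n\ge92$. Case (b) includes the function $x^2+y^2$ of [9, Example 2.2]. Case (d) shows that, for $n\ge6$, the limit in Theorem 2.1 is reached in finite time and is almost surely not the minimizer. Combining (a) with Theorem 2.2 gives our main conclusion.

**Corollary 3.1** *Fix $F\in(0,1)$ and $C_R\in(0,1]$. There is a population size for which Algorithm 1 almost surely converges to a single point on every strictly convex function of $d$ variables if and only if $d\le3$.*

*Remark 3.1* For a positive definite quadratic, (10) holds with $L=\mu$ in a suitable norm, so the bound in (c) does not depend on the conditioning. Its exponential growth in $d$ cannot be avoided.

To see this, draw $n$ independent uniform unit vectors in the hyperplane $\mathbf 1^T\mathbf x=0$. By concentration on the sphere, there is $c(F)>0$ with the following property. For large $d$ and $n\le e^{c(F)d}$, with positive probability all pairwise inner products are below $F/(2+F)$ in modulus. Every mutant then has norm greater than one. Moreover, almost surely every candidate whose mask is neither empty nor full leaves the hyperplane. Hence, for large $M$, this population and all nearby ones are stagnant for $\|\mathbf x\|^2+M(\mathbf 1^T\mathbf x)^2$.

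The same argument gives two results which require no global convexity.

**Corollary 3.2** *Let $F\in(0,1)$ and $n>3+\big(1+6/\sqrt{F(1-F)}\big)^d$. Let $f$ be $C^2$ near a local minimizer $\mathbf x^*$, with positive definite Hessian at $\mathbf x^*$. Then the probability that all members converge to $\mathbf x^*$ is zero.*

*Proof* In the norm defined by the Hessian, (10) holds with $L/\mu=9/4$ on a ball of some radius $r$ around $\mathbf x^*$. An iteration with full masks at most triples the largest distance from $\mathbf x^*$. So, whenever all members are within $r/81$ of $\mathbf x^*$, the four iterations prescribed in case (c) take place in this ball. By (9), convergence to $\mathbf x^*$ almost surely entails collapse in finite time, necessarily onto $\mathbf x^*$. This has probability zero by Lemma 3.1. ∎

**Theorem 3.2** *Let $C_R=1$, $F>0$ and $n\ge6$. For every $f$ and every $d$, the best value in the population almost surely decreases only finitely many times. If the global minimizers of $f$ form a set of measure zero, the final best value is almost surely greater than $\inf f$.*

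*Proof* Call $k$ *active* if some mutant of $P_k$ is better than all members. The best value can decrease only at active iterations. At such an iteration, three members can take this mutant, and then Lemma 3.2 applies. Thus, with probability at least $\rho^4$, we reach a population in which all values are equal and no mutant is better.

Since $C_R=1$, this population never changes again, and no later iteration is active. By (9), there are almost surely only finitely many active iterations. Lemma 3.1 gives the last statement. ∎

## 4 Infinitesimal progress

Two ways of converging to a wrong point are distinguished in [9]:

**A1** at a finite iteration the population enters a hyperplane $x_j=\text{const}$ which misses the minimizer, and can never leave it (see also [14]);

**A2** the population goes on changing, but contracts too fast to reach the minimizer.

An example of A2 was left open. We read this as asking for convergence to a wrong point in a run where A1 never occurs. We write $[\mathbf x]_j$ for the $j$-th coordinate of $\mathbf x$.

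**Theorem 4.1** *Let $F>0$, $C_R<1$ and $n\ge5$, and let $f$ be $C^1$ on an open set $U$. Almost surely the following holds. If all members converge to a point $\bar{\mathbf x}\in U$ and $\partial_jf(\bar{\mathbf x})\ne0$, then $[\mathbf x_{i,k}]_j=[\bar{\mathbf x}]_j$ for all $i$ and all large $k$.*

*Proof* Fix $j$. Let $B_k$ be the smallest box containing $P_k$, dilated about its center by the factor $(1+2F)^3$. Call $k$ *good* if $B_k\subset U$ and $\partial_jf$ does not vanish on $B_k$. In a run as in the statement, all large $k$ are good. By (9), it suffices to prescribe three iterations which, starting from a good $k$, make all $j$-th coordinates equal.

By symmetry, assume that $\partial_jf>0$ on $B_k$. Let all members use the mask $\{j\}$. For three iterations all candidates stay in $B_k$, so the coordinates $y_i=[\mathbf x_i]_j$ follow one-dimensional DE for the objective $g(y)=y$. Number the members so that $y_1\le\dots\le y_n$.

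In the first iteration, members 4 and 5 use the mutant $y_1+F(y_2-y_3)\le y_1$. Both end at this value.

In the second iteration, let $s$ be the currently lowest of members 1, 2, 3. The other two copy $s$ by means of the zero difference $y_4-y_5$. Member $s$ copies one of them in the same way, and rejects the copy. Now $y_1=y_2=y_3$.

The third iteration is the leveling step of Lemma 3.2. Since $g$ is injective, it makes all the $y_i$ equal. ∎

Suppose that, in addition, $f$ is convex and $\bar{\mathbf x}\in U$ is not a minimizer. Then some partial derivative at $\bar{\mathbf x}$ is nonzero. By Lemma 3.1, the resulting hyperplane almost surely misses any given minimizer. So in this setting A2 does not occur without A1. With four members, a parity obstruction changes the picture.

**Theorem 4.2** *Let $n=4$, and let $F>0$ be transcendental or a quotient of two odd integers.*

*(i) For every $f$, $d$ and $C_R$, almost surely no two members ever agree in any coordinate. In particular, A1 does not occur.*

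*(ii) Assume also that $F<1/4$ (e.g., $F=1/5$), and let $f(x)=x^2$ and $D=[-1,1]$. Then, with positive probability, the population changes infinitely often and converges to a point $\bar x\ne0$.*

*Proof* (i) Fix a coordinate, and a finite sequence of moves and acceptance decisions. This coordinate of member $i$ is a linear form in the four initial coordinates, with coefficient vector $\mathbf w_i\in\mathbb Z[F]^4$. Initially $\mathbf w_i$ is the unit vector $\mathbf e_i$.

By the assumption on $F$, there is a ring homomorphism $\mathbb Z[F]\to\mathbb Z/2\mathbb Z$ which sends $F$ to $1$. Denote it by a bar, and put $\bar{\mathbf s}=\bar{\mathbf w}_1+\dots+\bar{\mathbf w}_4$. Since $n=4$, a mutant involves all three other members. Therefore an iteration either keeps $\bar{\mathbf w}_i$ or replaces it by

$$\bar{\mathbf w}_a+\bar{\mathbf w}_b+\bar{\mathbf w}_c=\bar{\mathbf w}_i+\bar{\mathbf s}.$$

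If $\bar{\mathbf w}_i\in\{\mathbf e_i,\mathbf e_i+\mathbf 1\}$ for all $i$, then $\bar{\mathbf s}\in\{\mathbf 0,\mathbf 1\}$, and so this property is preserved. The four sets $\{\mathbf e_i,\mathbf e_i+\mathbf 1\}$ are disjoint. Hence the four linear forms are always distinct, and they almost surely take distinct values. A countable union over the sequences proves (i).

(ii) First run DE on $g(x)=x$ over $\mathbb R$, from a fixed initial population. Let $\theta>0$ be the probability that the mask is nonempty, and put

$$z_k=\min_ix_{i,k},\qquad \Phi_k=\sum_i(x_{i,k}-z_k),\qquad \Gamma_k=\sum_{i<l}|x_{i,k}-x_{l,k}|.$$

A mutant lies at most $F(x_{c,k}-x_{b,k})_+$ below $z_k$. Each member chooses among six ordered pairs $(b,c)$, and each pair is available to two members. Therefore

$$E[z_k-z_{k+1}\mid\mathcal F_k]\le\theta F\Gamma_k/3.\tag{12}$$

Given $a$, the mutant has mean $x_{a,k}$. By Jensen's inequality,

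$$E\Big[\sum_i(x_{i,k}-x_{i,k+1})\,\Big|\,\mathcal F_k\Big]\ge\frac\theta3\sum_i\sum_{a\ne i}(x_{i,k}-x_{a,k})_+=\theta\Gamma_k/3.$$

It follows that

$$E[\Phi_{k+1}\mid\mathcal F_k]\le\Phi_k-(1-4F)\theta\Gamma_k/3.$$

Summing over $k$ and using (12), we get

$$\sum_kE[\Gamma_k]<\infty,\qquad E[z_0-z_\infty]\le\frac{F\Phi_0}{1-4F},$$

where $z_\infty=\lim_k z_k$. Thus all members almost surely converge to the finite limit $z_\infty$.

With positive probability, the uniform initial population lies in $[1-(1-4F)/3,\,1]$. In that case $z_0\ge2/3$ and $\Phi_0\le1-4F$, so that $E[z_0-z_\infty]<1/4$. By Markov's inequality, $z_\infty>1/6$ with conditional probability at least $1/2$.

On this event, the runs for $g$ and for $f(x)=x^2$ driven by the same moves coincide. Indeed, a candidate below the current member is accepted for $g$, hence is positive, and hence is accepted for $f$. Every other candidate is rejected in both runs.

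So the population for $f$ converges to $\bar x=z_\infty>0$. By (i) it is never collapsed, and it therefore changes infinitely often. ∎

## 5 Conclusions

For $F\in(0,1)$, enlarging the population removes stagnation on all strictly convex functions exactly in dimensions one, two and three. From dimension four on, neighborly configurations defeat every population size and every crossover rule.

Removing stagnation does not give convergence to the minimizer. In each case of Theorem 3.1, the mutant which prevents stagnation can be taken by three members at once, and this leads to collapse with probability one. Infinitesimal progress is a separate cause of failure for four members and suitable $F$. For five or more members, with crossover and a $C^1$ objective, convergence to a non-stationary point almost surely passes through a coordinate hyperplane.

Two questions remain open. For $d\ge4$ and $C_R<1$, we do not know whether, for large $n$, DE can converge to the minimizer with positive probability on some strictly convex function not covered by Sect. 3. We also have no lower bound on the collapse time to compare with (11).

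## References

1. Brest, J., Greiner, S., Bošković, B., Mernik, M., Žumer, V.: Self-adapting control parameters in differential evolution: a comparative study on numerical benchmark problems. IEEE Trans. Evol. Comput. **10**, 646–657 (2006)
2. Durrett, R.: Probability: Theory and Examples, 5th edn. Cambridge University Press, Cambridge (2019)
3. Erdős, P., Szekeres, G.: A combinatorial problem in geometry. Compos. Math. **2**, 463–470 (1935)
4. Gale, D.: Neighborly and cyclic polytopes. In: Convexity, Proc. Sympos. Pure Math., vol. 7, pp. 225–232. AMS, Providence (1963)
5. Ghosh, S., Das, S., Vasilakos, A.V., Suresh, K.: On convergence of differential evolution over a class of continuous functions with unique global optimum. IEEE Trans. Syst. Man Cybern. B **42**, 107–124 (2012)
6. Hu, Z., Su, Q., Yang, X., Xiong, Z.: Not guaranteeing convergence of differential evolution on a class of multimodal functions. Appl. Soft Comput. **41**, 479–487 (2016)
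7. Knobloch, R., Mlýnek, J., Srb, R.: The classic differential evolution algorithm and its convergence properties. Appl. Math. **62**, 197–208 (2017)
8. Lampinen, J., Zelinka, I.: On stagnation of the differential evolution algorithm. In: Proceedings of MENDEL 2000, pp. 76–83. Brno (2000)
9. Locatelli, M., Vasile, M.: (Non) convergence results for the differential evolution method. Optim. Lett. **9**, 413–425 (2015)
10. Nedanovski, D., Nenov, S., Pilev, D.: On the probability of first success in differential evolution: hazard identities and tail bounds. arXiv:2601.11499 (2026)
11. Opara, K.R., Arabas, J.: Differential evolution: a survey of theoretical analyses. Swarm Evol. Comput. **44**, 546–558 (2019)
12. Storn, R., Price, K.: Differential evolution: a simple and efficient heuristic for global optimization over continuous spaces. J. Glob. Optim. **11**, 341–359 (1997)
13. Vasile, M., Minisci, E., Locatelli, M.: An inflationary differential evolution algorithm for space trajectory optimization. IEEE Trans. Evol. Comput. **15**, 267–281 (2011)
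14. Zaharie, D.: Critical values for the control parameters of differential evolution algorithms. In: Proceedings of MENDEL 2002, pp. 62–67. Brno (2002)
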